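\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathcal{P}(\T^d)}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\inte}{\int_{\T^d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}

\title{Stability after the initial time for minimizers of potential
mean field games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briani and Cardaliaguet proved that, in a second order potential mean field game
on the torus with a uniformly convex Hamiltonian and regular nonlocal couplings,
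a minimizer of the potential is a stable solution when restarted at any later
time. We give a short proof under the same assumptions, without Carleman
estimates. We also show by an example that a stable solution need not attract
fictitious play.
\end{abstract}

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang,
Malham\'e and Caines \cite{HMC}, describe the equilibria of a continuum of
interacting agents. Without monotonicity there may be several equilibria, and one
would like to know which of them are nondegenerate. On the torus
$\T^d=\R^d/\mathbb{Z}^d$, an equilibrium is a solution of
\begin{equation}\label{MFG}
\left\{\begin{array}{l}
-\partial_t u-\Delta u+H(x,Du)=f(x,m(t))\quad\text{in }\T^d\times(t_0,T),\\
\partial_t m-\Delta m-\dive(mD_pH(x,Du))=0\quad\text{in }\T^d\times(t_0,T),\\
m(t_0)=m_0,\qquad u(x,T)=g(x,m(T)),
\end{array}\right.
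\end{equation}
where $u$ is the optimal cost of an agent and $m(t)$ is the distribution of the
population.

Briani and Cardaliaguet \cite{BC} call a solution \emph{stable} when the
linearization of \eqref{MFG} around it has no nonzero solution. Their main
existence theorem \cite[Theorem 4.3]{BC} concerns potential games, for which
\eqref{MFG} is the optimality system of a functional $J$. It says that a solution
which minimizes $J$ on $[t_0,T]$ is stable on $[t_1,T]$ for each $t_1\in(t_0,T)$.
Their proof has two parts. The first characterizes the zeros of the second
variation of $J$, by constructing an adjoint state. The second is a uniqueness
theorem for forward-backward systems with two initial conditions. It is applied to
the differentiated system, and is obtained from Carleman estimates in the manner
of Lions and Malgrange \cite{LM} and Cannarsa and Tessitore \cite{CT}. A result of
Lions--Malgrange type also underlies the counterpart of this theory in $\R^d$, due
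to Cardaliaguet and Souganidis \cite{CaSo}. Klibanov, Li and Liu \cite{KLL}
likewise treat MFG systems with two initial conditions by Carleman estimates.

\bigskip

We give a simpler proof of this theorem (Theorem \ref{thm:stable} below), with the
hypotheses of \cite{BC}, which are recalled in Section \ref{sec:basic}. Let
$(v,\mu)$ solve the linearized system on $[t_1,T]$, so that $\mu(t_1)=0$. In place
of the first part, one integration by parts and the Cauchy--Schwarz inequality
show that $v(t_1)$ is a constant, which we subtract from $v$. In place of the
second, we observe that the system can be handled as a single equation. Indeed,
the plain energy inequalities show that
\[
N(t)=\|v(t)\|_{L^2}^2+\int_{t_1}^t\big(\|v(s)\|_{L^2}^2+\|\mu(s)\|_{L^2}^2\big)\,ds
\]
controls $\|\mu(t)\|_{L^2}^2$. Differentiating the quotient $\|Dv\|_{L^2}^2/N$ once
then gives $N=0$. No weight, large parameter or reduction to a short horizon is
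needed. Neither equation is differentiated in space, so this step uses only that
the coefficients are bounded.

The other main statement of \cite{BC}, Theorem 5.1 in the version of December 2016,
is that every stable solution of a potential game locally attracts fictitious play.
We do not reprove it, because it fails in that generality: see Proposition
\ref{prop:example}, which is independent of the proof of Theorem \ref{thm:stable}.

\bigskip

Several ingredients are borrowed. The formula for the second variation and the
extension by zero of a linearized solution are taken from \cite{BC}, and follow the
classical proof of Jacobi's condition (see \cite{CaSi} for conjugate points in
optimal control). For a single parabolic inequality, the proof of backward
uniqueness through the Dirichlet quotient $\|Dv\|_{L^2}^2/\|v\|_{L^2}^2$ comes from
Agmon and Nirenberg \cite{AN}, Bardos and Tartar \cite{BT} and Ghidaglia \cite{Gh}.
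Our bound on $\mu$ is in the spirit of the cone property for inertial manifolds
\cite{Te}. The contribution here is the direct use of identity \eqref{key}, and the
denominator $N$, which makes the scalar argument work for the forward-backward
system.

\bigskip

Section \ref{sec:basic} fixes the setting, Section \ref{sec:stable} proves the
theorem, and Section \ref{sec:learning} contains the example. The argument with the
quotient is in the Appendix. No result of \cite{BC} is used.

\section{Assumptions and basic facts}\label{sec:basic}

\subsection{Notation and assumptions}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and the norm of
$L^2(\T^d)$. The set $\Pk$ of probability measures carries the Monge--Kantorovich
distance. A map $U:\Pk\to\R$ is $C^1$ if, for some continuous function
$\frac{\delta U}{\delta m}$ and all $m,m'\in\Pk$,
\[
U(m')-U(m)=\int_0^1\inte\frac{\delta U}{\delta m}\big(y,(1-s)m+sm'\big)\,(m'-m)(dy)\,ds.
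\]
The additive constant is fixed by $\inte\frac{\delta U}{\delta m}(y,m)\,m(dy)=0$.

\medskip\noindent{\bf Assumptions.} They are those of \cite{BC}.
\begin{itemize}
\item $H:\T^d\times\R^d\to\R$ is $C^2$, and $C^{-1}I_d\le D^2_{pp}H\le CI_d$.
\item The maps $f,g:\T^d\times\Pk\to\R$ are Lipschitz continuous, and so are
$D_xf$, $D_xg$, $D^2_{xx}g$, $\frac{\delta f}{\delta m}$ and
$\frac{\delta g}{\delta m}$.
\item The game is potential: $f=\frac{\delta F}{\delta m}$ and
$g=\frac{\delta G}{\delta m}$ for some $C^1$ maps $F,G:\Pk\to\R$.
\end{itemize}

We use the standard $L^2$ theory of the heat equation (see
\cite[\S5.9 and \S7.1]{Ev}; on the torus it follows from Fourier series). On a
compact time interval, set
\[
\cW^1=L^2_tH^1_x\cap H^1_tH^{-1}_x,\qquad \cW^2=L^2_tH^2_x\cap H^1_tL^2_x.
\]
A continuous distributional solution of $\partial_ty-\Delta y=k$ lies in $\cW^1$ if
$k\in L^2_tH^{-1}_x$. It lies in $\cW^2$ if $k\in L^2_tL^2_x$ and its initial value
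is in $H^1$. The scalar product of two elements of $\cW^1$ is absolutely continuous
in time and obeys the product rule. For $y\in\cW^2$, the function $\|Dy\|^2$ is
absolutely continuous, with derivative $-2\la\partial_ty,\Delta y\ra$.

\subsection{The MFG system and its potential}

Fix $t_0\in[0,T)$ and $m_0\in\Pk$. Solutions of \eqref{MFG} are classical for
$t>t_0$, with $u$ and $Du$ continuous on $\T^d\times[t_0,T]$ and
$m\in C^0([t_0,T],\Pk)$. In particular $m$ is continuous on $\T^d\times(t_0,T]$,
and positive there by the strong maximum principle. Given a solution, we set
\[
b=D_pH(x,Du),\qquad A=D^2_{pp}H(x,Du),
\]
\[
K^f_t\rho\,(x)=\inte\frac{\delta f}{\delta m}(x,m(t),y)\rho(y)\,dy,\qquad
K^g\rho\,(x)=\inte\frac{\delta g}{\delta m}(x,m(T),y)\rho(y)\,dy.
\]
The functions $b$, $A$, $A^{-1}$ and the two kernels are bounded.

Let $L(x,q)=\sup_p\{-p\cdot q-H(x,p)\}$. By Legendre duality, $D^2_{qq}L$ is
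continuous and
\begin{equation}\label{legendre}
D_qL(x,-b)=-Du,\qquad D^2_{qq}L(x,-b)=A^{-1}.
\end{equation}
The potential of the game is
\[
J(m,w)=\int_{t_0}^T\inte L\Big(x,\frac wm\Big)\,m(dx,t)\,dt
+\int_{t_0}^TF(m(t))\,dt+G(m(T)).
\]
It is minimized over the \emph{admissible} pairs. These consist of
$m\in C^0([t_0,T],\Pk)$ with $m(t_0)=m_0$, and of a vector measure $w$ with a
density $w/m\in L^2(m(dx,t)dt)$, such that
\begin{equation}\label{cont}
\partial_tm-\Delta m+\dive(w)=0\quad\text{in the sense of distributions.}
\end{equation}

\section{Stable solutions}\label{sec:stable}

\subsection{Definition and statement}

\begin{Definition}[\cite{BC}]
A solution $(u,m)$ of \eqref{MFG} is stable on $[t_1,T]$ if the system
\begin{equation}\label{LS}
\left\{\begin{array}{l}
-\partial_tv-\Delta v+b\cdot Dv=K^f_t\mu\quad\text{in }\T^d\times(t_1,T),\\
\partial_t\mu-\Delta\mu-\dive(\mu b+mADv)=0\quad\text{in }\T^d\times(t_1,T),\\
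\mu(t_1)=0,\qquad v(T)=K^g\mu(T)
\end{array}\right.
\end{equation}
has no solution other than $(v,\mu)=(0,0)$.
\end{Definition}

We allow all distributional solutions with $v,\mu$ continuous on
$\T^d\times[t_1,T]$ and $Dv$ bounded, which includes the classical ones. Since
$v(T)$ is Lipschitz continuous, such solutions satisfy $v\in\cW^2$ (reverse time)
and $\mu\in\cW^1$.

\begin{Theorem}[{\cite[Theorem 4.3]{BC}}]\label{thm:stable}
Under the assumptions of Section \ref{sec:basic}, let $(m,w)$ minimize $J$ for the
initial condition $m_0\in\Pk$ at time $t_0$, and let $(u,m)$ solve \eqref{MFG}.
Then $(u,m)$ is stable on $[t_1,T]$ for every $t_1\in(t_0,T)$.
\end{Theorem}

\subsection{Proof of the theorem}

We may assume that $w=-mb$. Indeed, the pair $(m,-mb)$ is admissible, so $w+mb$ is
divergence free. By \eqref{legendre} and the convexity of $L$,
\[
J(m,w)-J(m,-mb)\ge-\int_{t_0}^T\inte Du\cdot(w+mb)=0,
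\]
and $(m,-mb)$ is also a minimizer.

\medskip\noindent{\it Step 1: the second variation.}
Let $\cV$ be the vector space of pairs $X=(\rho,\zeta)$ on $\T^d\times[t_0,T]$,
with $\rho$ continuous and $\zeta$ bounded and measurable, which solve \eqref{cont}
and vanish for $t$ near $t_0$. For such a pair, $\rho(t)$ has zero mean and $m$ is
bounded away from zero on the support of $X$. Hence $(m,w)+hX$ is admissible for
small $|h|$. For $X$ and $\tilde X=(\tilde\rho,\tilde\zeta)$ in $\cV$, define
\[
\cJ(X,\tilde X)=\int_{t_0}^T\Big(\big\la(mA)^{-1}(\zeta+\rho b),\tilde\zeta+\tilde\rho b\big\ra
+\la K^f_t\rho,\tilde\rho\ra\Big)dt+\la K^g\rho(T),\tilde\rho(T)\ra.
\]
This bilinear form is symmetric, because $\la K^f_t\rho,\tilde\rho\ra$ is the mixed
derivative at the origin of the $C^2$ function
$(h,k)\mapsto F(m(t)+h\rho(t)+k\tilde\rho(t))$, and similarly for $G$.

It is also nonnegative. With $\alpha=\zeta+\rho b$ we have
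$\frac{w+h\zeta}{m+h\rho}=-b+\frac{h\alpha}{m+h\rho}$. So \eqref{legendre} gives,
uniformly in $(x,t)$,
\[
(m+h\rho)L\Big(x,\frac{w+h\zeta}{m+h\rho}\Big)
=(m+h\rho)L(x,-b)-h\,Du\cdot\alpha+\frac{h^2}2(mA)^{-1}\alpha\cdot\alpha+o(h^2).
\]
Adding the expansions of $F$ and $G$, we see that the coefficient of $h^2/2$ in
$J((m,w)+hX)$ is $\cJ(X,X)$. By minimality, $\cJ(X,X)\ge0$.

\medskip\noindent{\it Step 2: a second initial condition.}
Let $(v,\mu)$ solve \eqref{LS} and put $z=-\mu b-mADv$. As $\mu(t_1)=0$, the pair
$Y=(\mu,z)$, extended by zero to $t<t_1$, belongs to $\cV$. Using
$(mA)^{-1}(z+\mu b)=-Dv$ and the equation for $v$, we find for every
$X=(\rho,\zeta)\in\cV$
\[
\cJ(Y,X)=\la v(T),\rho(T)\ra
-\int_{t_1}^T\Big(\la\partial_tv+\Delta v,\rho\ra+\la Dv,\zeta\ra\Big)dt.
\]
Since $X$ solves \eqref{cont}, the integrand is $\frac d{dt}\la v,\rho\ra$.
Therefore
\begin{equation}\label{key}
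\cJ(Y,X)=\la v(t_1),\rho(t_1)\ra\qquad\text{for all }X\in\cV.
\end{equation}
The choice $X=Y$ gives $\cJ(Y,Y)=0$. By the Cauchy--Schwarz inequality for $\cJ$,
both sides of \eqref{key} then vanish for all $X$.

Let $\Phi$ be a smooth vector field on $\T^d$. Since $t_1>t_0$, there is a smooth
function $\chi(t)$ which vanishes near $t_0$ and equals $1$ at $t_1$. The pair
$\rho=\chi\dive\Phi$, $\zeta=D\rho-\chi'\Phi$ belongs to $\cV$, so
$\la v(t_1),\dive\Phi\ra=0$. Thus $v(t_1)$ is a constant $c$.

\medskip\noindent{\it Step 3: conclusion.}
The pair $(v-c,\mu)$ vanishes at time $t_1$. It satisfies the hypotheses of Theorem
\ref{thm:uc} in the Appendix, with $r=b\cdot Dv-K^f_t\mu$ and $z$ as above, because
$b$, $mA$ and the kernel of $K^f_t$ are bounded for $t\in[t_1,T]$. Hence $\mu=0$
and $v=c$. Finally $c=v(T)=K^g\mu(T)=0$. \qed

\section{A remark on the learning procedure}\label{sec:learning}

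Let $t_0=0$. Fictitious play \cite{CH} starts from a guess
$\mu^0\in C^0([0,T],\Pk)$. For $n\ge0$, the pair $(u^{n+1},m^{n+1})$ solves
\eqref{MFG} with $\mu^n$ in place of $m$ inside $f$ and $g$, and
$\mu^{n+1}=(n\mu^n+m^{n+1})/(n+1)$.

Theorem 5.1 of \cite{BC} asserts that $(u^n,m^n)\to(u,m)$ whenever $(u,m)$ is stable
on $[0,T]$ and $\mu^0$ is close enough to $m$. Its proof selects an index which
depends on $\mu^0$, and later selects $\mu^0$ in terms of that index. The next
example shows that an additional hypothesis is needed. Bressan and Nguyen \cite{BN}
found a related phenomenon for the best reply map in first order games.

\begin{Proposition}\label{prop:example}
There are a game satisfying the assumptions of Section \ref{sec:basic}, a solution
$(u,m)$ stable on $[0,T]$, and smooth guesses $\mu^0$ arbitrarily close to $m$ in
the uniform norm, for which $m^n(T)$ does not converge weakly to $m(T)$.
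\end{Proposition}

\begin{proof}
Let $d=1$, $\phi(x)=\sqrt2\cos(2\pi x)$, $S(m)=\int\phi\,dm$, $\omega=4\pi^2$ and
$\theta=4/(1-e^{-2\omega T})$. Take $H=p^2/2$, $F=0$, $G=-\theta S^2/2$ and
$m_0=1$. Then $g(x,m)=-\theta S(m)(\phi(x)-S(m))$, and $(u,m)=(0,1)$ solves
\eqref{MFG}.

Let $(v,\mu)$ solve \eqref{LS} on $[0,T]$ and put $\sigma=\la\phi,\mu(T)\ra$. Then
$v=-\theta\sigma e^{-\omega(T-t)}\phi$ and $\partial_t\mu-\Delta\mu=\Delta v$, so
\[
\sigma=\theta\sigma\int_0^T\omega e^{-2\omega(T-t)}dt=2\sigma.
\]
Hence $\sigma=0$ and $(v,\mu)=(0,0)$: the solution is stable.

Now let $s_n=S(\mu^n(T))$, $P=e^{T\Delta}$ and $\psi_s=e^{\theta s\phi/2}$. By the
Hopf--Cole transform, $e^{-u^{n+1}/2}$ solves the backward heat equation and
$m^{n+1}e^{u^{n+1}/2}$ solves the forward one. Thus
$m^{n+1}(T)=\psi_{s_n}P(1/P\psi_{s_n})$, and
\[
s_{n+1}=\frac{ns_n+\Psi(s_n)}{n+1},\qquad\text{where }
\Psi(s)=\big\la\phi,\psi_sP(1/P\psi_s)\big\ra.
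\]
The function $\Psi$ is real analytic on $\R$, with $\Psi(0)=0$ and
$\Psi'(0)=\frac\theta2(1-e^{-2\omega T})=2$. Each $s_n$ is therefore a nonconstant
analytic function of $s_0$, and has at most countably many zeros. So we can take
$\mu^0=1+s_0\phi$ with $s_0$ arbitrarily small and $s_n\ne0$ for all $n$.

Choose $\varepsilon>0$ such that $\Psi(s)/s>1$ for $0<|s|\le\varepsilon$. Then
$|s_{n+1}|>|s_n|>0$ whenever $|s_n|\le\varepsilon$, so $s_n$ does not tend to $0$.
As $s_n$ is the average of $S(m^1(T)),\dots,S(m^n(T))$, the sequence $S(m^n(T))$
does not tend to $S(m(T))=0$.
\end{proof}

\section{Appendix}

\begin{Theorem}\label{thm:uc}
Let $v\in\cW^2$ and $\mu\in\cW^1$ satisfy, in $\T^d\times(t_1,T)$,
\[
\partial_tv+\Delta v=r,\qquad\partial_t\mu-\Delta\mu+\dive(z)=0,\qquad
v(t_1)=\mu(t_1)=0,
\]
where $\|r\|+\|z\|\le C_0(\|Dv\|+\|\mu\|)$ for a constant $C_0$ and almost every
$t$. Then $v=\mu=0$.
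\end{Theorem}

\begin{proof}
Consider the absolutely continuous functions of time
\[
V=\|v\|^2,\qquad E=\|Dv\|^2,\qquad M=\|\mu\|^2,\qquad
N(t)=V(t)+\int_{t_1}^t(V+M)\,ds.
\]
It suffices to show that $N(T)=0$. Below, the constants depend only on $C_0$, and
differential inequalities hold almost everywhere. By the two equations and Young's
inequality,
\begin{align*}
M'&=-2\|D\mu\|^2+2\la z,D\mu\ra\le C(E+M),\\
|V'-2E|&=2|\la r,v\ra|\le E+C(V+M).
\end{align*}
The second line gives $E\le V'+C(V+M)$, so the first gives $M'\le C_1V'+C(V+M)$.
Integrating from $t_1$, we obtain $M\le CN$. It follows that
\begin{equation}\label{bounds}
V+M\le CN,\qquad\|r\|^2\le C(E+N),\qquad N'\le C(E+N).
\end{equation}

Suppose that $N(T)>0$, and let $\tau\in[t_1,T)$ be the last zero of $N$. On
$(\tau,T]$ set $\lambda=E/N$ and $\eta=-\Delta v-\lambda v$. Then
$\partial_tv=\eta+\lambda v+r$, and $\la v,\eta\ra=E-\lambda V\ge0$ because
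$V\le N$. Hence
\[
E'-\lambda V'=2\la\partial_tv,\eta\ra\ge2\|\eta\|^2+2\la r,\eta\ra\ge-\tfrac12\|r\|^2.
\]
Together with \eqref{bounds}, this yields
\[
\lambda'=\frac{E'-\lambda V'-\lambda(V+M)}N\ge-C(1+\lambda).
\]
So $e^{Ct}(1+\lambda)$ is nondecreasing, and $\lambda$ is bounded on $(\tau,T]$.
But $N'\le C(1+\lambda)N$ by \eqref{bounds}, and $N(\tau)=0$. Gronwall's lemma gives
$N(T)=0$, a contradiction.
\end{proof}

\end{document}
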